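\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\title{Maker's component on Galton-Watson trees\\ and on random graphs below the core threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{ThmA}{Theorem \ref{tree}}
\newtheorem*{ThmB}{Theorem \ref{length}}
\newtheorem*{ThmC}{Theorem \ref{gnp}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand\IN{\mathbb{N}}
\newcommand\IE{\mathbb{E}\,}
\newcommand\Prob{\mathbb{P}}
\newcommand\cT{\mathcal{T}}
\newcommand\cE{\mathcal{E}}
\newcommand\lc{\lambda_{\mathrm c}}
\newcommand\lM{\underline{M}}
\newcommand\uM{\overline{M}}
\newcommand\e{\mathrm{e}}
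\renewcommand\epsilon{\varepsilon}
\renewcommand\phi{\varphi}

\begin{document}
\maketitle

\begin{abstract}
We ask how large a component Maker can build in the $(1,b)$ Maker-Breaker game when Breaker is able to contain her. The bias $b$ is fixed and both players see the whole board. On every locally finite rooted tree, the answer agrees up to a factor $b+1$ with the solution of an explicit recursion. On a Galton-Watson tree at a non-degenerate critical point of the game, the probability that Breaker wins but needs more than $t$ rounds is of order $t^{-\alpha}$. If the offspring variance is finite and each edge is removed with probability $\epsilon$, the expected number of rounds is of order $\epsilon^{-\gamma}$. These exponents depend on the offspring distribution, through the Gamma function equations known from the mode-coupling theory of glasses. On the random graph $G(n,\lambda/n)$, with $\lambda>0$ fixed and below the threshold $\lc$ for the $(b+2)$-core, Maker's largest component has with high probability order $\log n/(b+1)^{\log^*n}$. The prefactor is of order $(\lc-\lambda)^{-\gamma}$ as $\lambda$ approaches $\lc$.
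\end{abstract}

\noindent
\textbf{Keywords:} Maker-Breaker game, Galton-Watson tree, component game, random graph, critical exponents, temperature of a game.\\[0.5em]
\textbf{MSC2020:} 05C57, 91A43, 60J80, 05C80

\section{Introduction}
In the $(1,b)$ Maker-Breaker game on a graph, two players take turns: Maker fixates one edge and Breaker deletes $b$ edges. On a sparse random board, the first question is whether Maker can build something large, such as an infinite path in a tree or a component of linear size in a finite graph. For players who see the whole board, this was answered by Vilkas \cite{V} for Galton-Watson trees (with $b=1$) and by Hod, Krivelevich, M\"uller, Naor and Wormald \cite{HKMNW} for Erd\H{o}s-R\'enyi graphs. In both settings the outcome changes abruptly at a critical density.

Vilkas ends his paper with the next question: if Breaker wins, how many rounds does he need? Equivalently, how large does Maker's component become? For players who explore the tree blindly, this is the exit time of a random walk. For players who see the tree, it is the value of a combinatorial game in which many branches compete for every move.

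In this article we determine that value up to a constant factor, and use this to find its critical exponents on Galton-Watson trees. The same method gives the order of Maker's largest component in a sparse random graph below the threshold.

\subsection{Main results}
Throughout, $b\geq1$ is a fixed integer and the board is known to both players. On a rooted tree $T$, Breaker starts and, as in \cite{V}, the players choose among the edges leaving Maker's component of the root. We write $L(T)$ for the final number of nodes in this component under optimal play.

For $x=(x_1,\dots,x_k)\in[0,\infty]^k$, $k\geq0$, let $\Sigma_j(x)$ be the sum of all entries except the $j$ largest (empty sums are $0$), and put
\begin{equation}\label{F}
F_b(x)=\min_{0\leq j\leq b}\ \frac{1+\Sigma_j(x)}{b+1-j}.
\end{equation}

\begin{ThmA}
On every locally finite tree $T$ with root $\mathbf 0$, the recursion $M(v)=F_b\big(M(u):u\text{ child of }v\big)$ has a unique solution with values in $[0,\infty]$, and
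\[M(\mathbf 0)\leq L(T)\leq(b+1)\,M(\mathbf 0).\]
\end{ThmA}

Now let $T$ be a Galton-Watson (GW) tree with offspring variable $\xi$ and generating function $g$. We call $\xi$ \emph{game-critical} if the graph of $x\mapsto\Prob(\mathrm{Bin}(\xi,x)\geq b+1)$ lies below the diagonal on $(0,1]$, except for one quadratic tangency at a point $\theta\in(0,1)$ (cf.\ Definition \ref{crit}). The number $\theta$ is then Maker's winning probability. Put
\begin{equation}\label{Lambda}
\Lambda=\frac{b\,g^{(b+1)}(1-\theta)}{\theta\,g^{(b+2)}(1-\theta)},
\end{equation}
and define $\alpha\in(0,\frac12)$, $\beta>0$ and $\gamma$ by
\begin{equation}\label{exponents}
\frac{\Gamma(1-\alpha)^2}{\Gamma(1-2\alpha)}=\frac{\Gamma(1+\beta)^2}{\Gamma(1+2\beta)}=\Lambda,\qquad
\gamma=\frac1{2\alpha}+\frac1{2\beta}.
\end{equation}
Let $L_\epsilon$ be the value of $L$ after each edge of $T$ has been removed independently with probability $\epsilon$. The symbol $\asymp$ means that the ratio of the two sides lies between positive constants depending only on $b$ and the distribution of $\xi$.

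\begin{ThmB}
If $\xi$ is game-critical, then
\[\Prob(t<L_0<\infty)\asymp t^{-\alpha}\quad\text{for }t\geq1.\]
If in addition $\IE\xi^2<\infty$, then $\IE L_\epsilon\asymp\epsilon^{-\gamma}$ for $0<\epsilon\leq1$.
\end{ThmB}

The full statement also describes the plateau of $\Prob(L_\epsilon>t)$ at height $\theta$: it is approached with exponent $\alpha$ and left with exponent $\beta$. The exponents are not universal. For $b=1$, the critical Poisson, geometric and $\mathrm{Bin}(3,\frac89)$ distributions give $\gamma\approx1.88$, $2.19$ and $1.50$ respectively.

On a finite graph $G$, both players may play any free edge. Let $s_b(G)$ be the number of vertices in Maker's largest component under optimal play. The Poisson distribution is game-critical when its mean is
\begin{equation}\label{lc}
\lc=\min_{x>0}\ \frac{x}{\Prob(\mathrm{Poi}(x)\geq b+1)},
\end{equation}
which is also the threshold for the $(b+2)$-core of $G(n,\lambda/n)$ \cite{PSW}. Let $\log^*n$ be the number of times the natural logarithm must be applied to $n$ to reach a value of at most $1$.

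\begin{ThmC}
Let $\gamma$ be the exponent of $\mathrm{Poi}(\lc)$ and let $\lambda_0>0$. There are $c,C>0$, depending only on $b$ and $\lambda_0$, such that for every fixed $\lambda\in[\lambda_0,\lc)$, with high probability as $n\to\infty$,
\[\frac{c}{(\lc-\lambda)^{\gamma}}\cdot\frac{\log n}{(b+1)^{\log^*n}}\ \leq\ s_b\big(G(n,\lambda/n)\big)\ \leq\ \frac{C}{(\lc-\lambda)^{\gamma}}\cdot\frac{\log n}{(b+1)^{\log^*n}}.\]
\end{ThmC}

The upper bound rests on an unrooted version of the recursion (Theorem \ref{graph}). It gives Breaker a strategy on every finite graph without a $(b+2)$-core, and determines $s_b$ up to a factor $2b+2$ on every finite forest.

\subsection{Related work}
The size of Maker's largest component was studied by Bednarska and \L uczak \cite{BL} on complete graphs and by Hod and Naor \cite{HN} on regular graphs. Hod et al.\ \cite{HKMNW} proved that $s_b(G(n,\lambda/n))$ is with high probability linear for $\lambda>\lc$ and $O(\log^3n/(\log\log n)^2)$ for $\lambda<\lc$. We know of no better upper bound in the range of Theorem \ref{gnp}. Their Breaker ranks the vertices by the peeling process and deletes edges that lead to higher ranks. We keep the idea of deleting upward edges, but use a different ranking and add a potential function.

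The game of escaping to infinity is due to Day and Falgas-Ravry \cite{DFR}. Vilkas \cite{V} showed that, for $b=1$, Maker wins on a revealed tree exactly if it contains an infinite binary tree at the root. The probability of such subtrees had been found by Dekking \cite{D} and by Pakes and Dekking \cite{PD}. For a different family of games on GW-trees, Holroyd and Martin \cite{HM} related the length of optimal play to the type of the phase transition.

Our recursion is suggested by the theory of mean values and temperatures for sums of games, due to Milnor \cite{Mi}, Hanner \cite{Ha} and Conway \cite{Co}. The principle that the score of a sum differs from the sum of the means by at most the largest temperature comes from there. We give a direct proof of the biased version we need.

The equations \eqref{exponents} belong to the mode-coupling theory of the glass transition, see G\"otze \cite{G}. Montanari and Semerjian \cite{MS} and Semerjian \cite{S} derived them by formal asymptotics for the sizes of minimal rearrangements in constraint satisfaction problems, which also obey tree recursions built from sums and minima. Perrupato and Rizzo \cite{PR} derived them, non-rigorously, for kinetically constrained models. The quadratic form \eqref{E} and the picture of two time scales are taken from this literature. Our proof compares the distribution with explicit sub- and supersolutions, a technique used for another min-plus recursion by Auffinger and Cable \cite{AC}.

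\section{Preliminaries}
We write $x\wedge y$ for the minimum. The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $b$ and on the game-critical distribution under consideration.

\subsection{The two games}
In the game on a locally finite rooted tree $T$, the root $\mathbf 0$ is \emph{internal} at the start. A child of an internal node is \emph{external} if it is neither internal nor removed. In each round Breaker removes $b$ external nodes (all of them, if there are fewer), and then Maker makes one external node internal. The game ends when no external node is left. We define $L(T)$ as the least $k$ such that Breaker can keep the number of internal nodes at most $k$, and $L(T)=\infty$ if there is none. Thus Maker moves $L(T)-1$ times under optimal play.

In the \emph{component game} on a finite graph, Maker fixates one free edge and Breaker deletes $b$ free edges per turn, anywhere in the graph, until no free edge is left. Isolated vertices count as components of Maker's graph. All our bounds on $s_b(G)$ hold whichever player starts.

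\subsection{Game-critical offspring distributions}
For an almost surely finite offspring variable $\xi$ with $g(x)=\IE x^\xi$, let
\[f(x)=\Prob\big(\mathrm{Bin}(\xi,x)\geq b+1\big)=1-\sum_{i=0}^b\frac{x^i}{i!}\,g^{(i)}(1-x),\qquad 0<x\leq1.\]

\begin{definition}\label{crit}
We call $\xi$ \emph{game-critical} if there is $\theta\in(0,1)$ with $f(\theta)=\theta$ and $f''(\theta)<0$, such that $f(x)<x$ for all other $x\in(0,1]$.
\end{definition}

In this case $f'(\theta)=1$. Since $f'(x)=x^bg^{(b+1)}(1-x)/b!$, the conditions $f'(\theta)>0>f''(\theta)$ show that $\Lambda$ in \eqref{Lambda} lies in $(0,1)$, and
\begin{equation}\label{A}
\tfrac12f''(\theta)=-A\sigma,\quad\text{where}\quad A=\frac{\theta^b\,g^{(b+2)}(1-\theta)}{2\,b!}>0,\quad\sigma=1-\Lambda.
\end{equation}
If each edge is removed with probability $\epsilon$, the component of the root is again a GW-tree. For it, $g$ and $f$ are replaced by $g_\epsilon(x)=g(\epsilon+(1-\epsilon)x)$ and $f_\epsilon(x)=f((1-\epsilon)x)$.

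\subsection{The exponents}
For $a,a'>-1$ define
\[J(a,a')=aa'\iint_{x,y<1<x+y}x^{a-1}y^{a'-1}\,dx\,dy,\qquad\kappa(a,a')=J(a,a')-\sigma.\]

\begin{lemma}\label{signs}
The equations \eqref{exponents} have unique solutions $\alpha\in(0,\frac12)$ and $\beta>0$, and $\alpha<\beta$. Moreover:
\begin{enumerate}[(a)]
\item $\kappa(-\alpha,-\alpha)=\kappa(\beta,\beta)=0$.
\item $\kappa(a,a')>0$ for all other pairs with $a,a'\leq-\alpha$ or $a,a'\geq\beta$.
\item $\kappa(a,a')+\sigma$ is positive, zero or negative according as $aa'$ is.
\end{enumerate}
\end{lemma}

\begin{proof}
For $a>0$, integrating out $y$ gives
\[J(a,a')=\int_0^1ax^{a-1}\big(1-(1-x)^{a'}\big)\,dx=1-\frac{\Gamma(1+a)\,\Gamma(1+a')}{\Gamma(1+a+a')},\]
and this extends analytically to $a>-1$. Hence \eqref{exponents} says $J(-\alpha,-\alpha)=J(\beta,\beta)=\sigma$, which is (a).

For $a,a'\in(0,1)$, the function $J(-a,-a')$ is strictly increasing in each variable, because its integrand is. For $a,a'>0$ we have $J(a,a')=\Prob(U^{1/a}+V^{1/a'}>1)$ with independent uniform $U,V$, and this is strictly increasing as well. Since $J(0,0)=0$, $J(-\frac12,-\frac12)=1$ and $J(a,a)\to1$ as $a\to\infty$, we get existence, uniqueness and (b). The inequality $J(a,a)<J(-a,-a)$ for $a\in(0,1)$ gives $\alpha<\beta$. Part (c) is clear from the definition.
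\end{proof}

For a finite sum of powers $u(t)=\sum_ac_at^a$ with exponents $a>-1$, we will use the quadratic form
\begin{equation}\label{E}
\begin{split}
\cE[u](t)&=\iint_{x,y<t<x+y}u'(x)\,u'(y)\,dx\,dy-\sigma\,u(t)^2\\
&=\sum_{a,a'}c_ac_{a'}\,\kappa(a,a')\,t^{a+a'}.
\end{split}
\end{equation}

\section{The temperature of a node}
This section is deterministic. We write $F=F_b$ for the function in \eqref{F}.

\begin{lemma}\label{prop}
\begin{enumerate}[(a)]
\item $F$ is continuous and non-decreasing, $F\geq1/(b+1)$, and entries equal to $0$ can be dropped. It is infinite if and only if at least $b+1$ entries are.
\item For $0\leq t<\infty$,
\[F(x)>t\quad\Longleftrightarrow\quad1+\sum_i(x_i\wedge t)>(b+1)\,t,\]
and the same holds with $\geq$ on both sides. In particular, at most $b$ entries exceed $F(x)$, and $F(x)\wedge t$ depends only on the numbers $x_i\wedge t$.
\item Raising one entry by $\delta$ raises $F$ by at most $\delta$. If $F(x)$ and all entries of $x$ are at most $X$, then $F(x,\infty)\leq(2b+1)X$.
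\item $F_{b+1}(x_0,x)\leq F_b(x)$ for every $x_0\in[0,\infty]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) and the first claim in (c) are read off from \eqref{F}. Part (b) follows from $\sum_i(x_i\wedge t)=\min_{j\geq0}\big(jt+\Sigma_j(x)\big)$, and it implies (d). Finally, (b) with $t=F(x)$ gives $F(x,\infty)\leq1+\sum_ix_i\leq(b+1)F(x)+bX$.
\end{proof}

\subsection{Rooted trees}
Consider the recursion
\begin{equation}\label{rec}
M(v)=F\big(M(u):u\text{ child of }v\big).
\end{equation}
Let $\lM_r(v)$ and $\uM_r(v)$ be the values obtained at $v$ by starting the recursion $r$ generations below $v$ with the value $0$ and $\infty$ respectively. The first increases in $r$, the second decreases, and by continuity both limits solve \eqref{rec}.

\begin{theorem}\label{tree}
On every locally finite rooted tree $T$, the recursion \eqref{rec} has a unique solution with values in $[0,\infty]$, and $M(\mathbf 0)\leq L(T)\leq(b+1)\,M(\mathbf 0)$.

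More generally, suppose that $W$ is the finite, non-empty set of external nodes and that it is Maker's turn. Then the number $D(W)$ of her remaining moves under optimal play satisfies
\begin{equation}\label{mean}
\sum_{v\in W}M(v)\ \leq\ D(W)\ \leq\ \sum_{v\in W}M(v)+b\max_{v\in W}M(v).
\end{equation}
\end{theorem}

\begin{proof}
We first prove \eqref{mean} for an arbitrary solution $M$.

For the lower bound, let Maker always take an external node with the largest value. Let $W_i$ be the set of external nodes before her $i$-th move. Fix $t_0<\infty$ and put
\[t_i=t_{i-1}\wedge\max_{W_i}M,\qquad\Phi_i=\sum_{W_i}(M\wedge t_{i-1})=\sum_{W_i}(M\wedge t_i).\]
In her $i$-th move she takes a node $v$ with $M(v)\geq t_i$. Measured in the weights $M\wedge t_i$, the set of external nodes loses $t_i$ with $v$, gains at least $(b+1)t_i-1$ with the children of $v$ by Lemma \ref{prop}(b), and loses at most $bt_i$ to Breaker. Hence $\Phi_{i+1}\geq\Phi_i-1$. As $\Phi$ vanishes when the game ends, she makes at least $\Phi_1$ moves. Now let $t_0\to\infty$.

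For the upper bound we may assume that $t=\max_WM$ is finite. Let Breaker always remove the $b$ external nodes with the largest values. Write $\Psi(W)$ for the right hand side of \eqref{mean}, with $\Psi(\emptyset)=0$. Suppose Maker takes $v\in W$, which produces the set $W'$ of external nodes. At most $b$ children of $v$ have a value above $M(v)$, so
\[\sum_{u\text{ child of }v}\big(M(u)\wedge t\big)\leq(b+1)M(v)-1+b\,\big(t-M(v)\big)=M(v)-1+bt.\]
For the same reason, the set $W''$ left by Breaker has largest value $t'\leq t$, where $t'=0$ if $W''$ is empty. Therefore
\[\Psi(W'')=\sum_{W'}(M\wedge t')\leq\sum_{W'}(M\wedge t)\leq\Psi(W)-1.\]
Since $\Psi\geq0$, this proves \eqref{mean}.

If $W$ consists of the roots of $k$ disjoint copies of the subtree at $v$, then \eqref{mean} shows that $D(W)/k\to M(v)$ as $k\to\infty$. So the solution is unique. Finally, $L(T)=D(\{\mathbf 0\})$.
\end{proof}

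Following the language of combinatorial game theory, we call $M(v)$ the \emph{temperature} of $v$. By uniqueness, $\lM_r\uparrow M$ and $\uM_r\downarrow M$. All three quantities can only decrease when branches are removed. If no node is specified, we mean their values at the root.

\subsection{Finite graphs}
On a finite graph $G$, let $\Theta$ be the least solution with values in $[0,\infty]$ of
\[\Theta(v)=F_{b+1}\big(\Theta(u):u\text{ adjacent to }v\big),\]
obtained by iteration from $0$. In the component game Maker can grow several components and join them later, so Breaker needs a new strategy.

\begin{theorem}\label{graph}
Let $G$ be a finite graph.
\begin{enumerate}[(a)]
\item $s_b(G)\leq(2b+2)\max_v\Theta(v)$.
\item If $G$ contains a rooted tree whose root has temperature $M$, then $s_b(G)\geq M$. If $G$ is a forest, then $s_b(G)\geq\max_v\Theta(v)$.
\end{enumerate}
\end{theorem}

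\begin{proof}
(a) We may assume that $\Theta$ is finite. Give each edge $uv$ the weight $w(uv)=\Theta(u)\wedge\Theta(v)$. By Lemma \ref{prop}(b), applied to $F_{b+1}$,
\begin{equation}\label{vertex}
1+\sum_{e\ni v}w(e)=(b+2)\,\Theta(v).
\end{equation}
Order the vertices by increasing $\Theta$, breaking ties arbitrarily, and orient each edge towards its later end. The out-edges of $v$ have weight $\Theta(v)$, so by \eqref{vertex} there are at most $b+1$ of them.

When Maker fixates an out-edge of $v$, Breaker first deletes all other free out-edges of $v$. He spends the rest of his turn on the heaviest free edges incident to Maker's component of $v$, and plays arbitrarily if there are none.

Maker then owns at most one out-edge of each vertex. So each of her components $K$ is a tree directed towards its last vertex, which we call its sink. At her turn, only the sink can have free out-edges, and hence no free edge has both ends in $K$. Let $h(K)$ be the value of $\Theta$ at the sink. Let $w(K)$ and $m(K)$ be the total and the largest weight of the free edges incident to $K$, both $0$ if there are none. We claim that at each of Maker's turns all her components satisfy
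\begin{equation}\label{inv}
|K|+w(K)+b\,m(K)\leq(2b+2)\,h(K).
\end{equation}
For single vertices this follows from \eqref{vertex}, and deleting edges preserves it.

Suppose Maker fixates an edge of weight $w$ from the sink $v$ of $K_1$ to a vertex of $K_2$. Then $m(K_1)=h(K_1)=w$, so \eqref{inv} gives $|K_1|+w(K_1)\leq(b+2)w$. Also $m_2:=m(K_2)\geq w$. The new component $K$ has $h(K)=h(K_2)$, and all its free edges have weight at most $m_2$. Since her edge was counted in both $w(K_1)$ and $w(K_2)$, right after her move
\[|K|+w(K)\leq(2b+2)\,h(K)-bm_2+bw.\]
Say Breaker deletes $j\leq b$ out-edges of $v$, and let $m'\leq m_2$ be the value of $m(K)$ after his turn. He reduces $w(K)$ by at least $jw+(b-j)m'$. So the left hand side of \eqref{inv} is then at most
\[(2b+2)\,h(K)-bm_2+(b-j)\,w+jm'\leq(2b+2)\,h(K).\]
Thus \eqref{inv} holds after every round, including the last one.

(b) Maker follows her strategy from Theorem \ref{tree} inside the tree. If Breaker deletes the edge leading to an external node, or any edge below that node, she regards the node as removed. She loses at most $b$ external nodes per round, which is all that the lower bound in \eqref{mean} used.

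If $G$ is a forest, root the component of $v$ at $v$. Lemma \ref{prop}(d) and induction from the leaves give $\Theta\leq M$ on this tree.
\end{proof}

The bound in (a) is finite whenever $G$ has no $(b+2)$-core. Indeed, the vertices can then be ordered so that each has at most $b+1$ later neighbours. By \eqref{F}, $\Theta(v)$ is at most $1$ plus the sum of $\Theta$ over the earlier neighbours of $v$.

\section{The length of the game near criticality}
Let $\xi$ be game-critical, remove each edge with probability $\epsilon\geq0$, and put
\[\phi(t)=\phi_\epsilon(t)=\Prob(M>t).\]
By Theorem \ref{tree} it suffices to estimate $\phi$.

A \emph{tail function} is a function $\psi(t)=\Prob(X>t)$, $t\geq0$, of a random variable $X$ with values in $[0,\infty]$. Let $X_1,X_2,\dots$ be independent copies of $X$, and let $\xi_\epsilon$ be independent of them with generating function $g_\epsilon$. Define
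\[\cT\psi(t)=\Prob\Big(1+\sum_{i=1}^{\xi_\epsilon}(X_i\wedge t)>(b+1)\,t\Big).\]
Lemma \ref{prop}(b) gives $\cT\phi=\phi$. Note that $\cT\psi(t)$ depends only on the restriction of $\psi$ to $[0,t)$ and is monotone in it.

\begin{lemma}[Comparison]\label{comp}
Let $\psi$ be a tail function and $0<t_1<t_2\leq\infty$.
\begin{enumerate}[(a)]
\item Let $K\geq1$. If $\phi(Kt)\leq\psi(t)$ for $t<t_1$ and $\cT\psi\leq\psi$ on $[t_1,t_2)$, then $\phi(Kt)\leq\psi(t)$ for all $t<t_2$.
\item Let $0<K\leq1$. If $\phi(Kt)\geq\psi(t)$ for $t<t_1$ and $\cT\psi\geq\psi$ on $[t_1,t_2)$, then $\phi(Kt)\geq\psi(t)$ for all $t<t_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\psi_r(t)=\Prob(\lM_r>Kt)$. Dividing the inequality in Lemma \ref{prop}(b) by $K$ turns the summand $1$ into $1/K\leq1$, so $\psi_{r+1}\leq\cT\psi_r$. Also $\psi_0=0$, and $\psi_r(t)\leq\phi(Kt)\leq\psi(t)$ for $t<t_1$. By induction, $\psi_r\leq\psi$ on $[0,t_2)$ for all $r$. Let $r\to\infty$.

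(b) The same argument with $\uM_r$ gives $\Prob(M\geq Kt)\geq\psi(t)$ for $t<t_2$. The claim follows since $\psi$ is right-continuous.
\end{proof}

\subsection{Expansion at the plateau}
Define $s_0>1$ by $s_0^{-\alpha}=(1-\theta)/4$. The next lemma evaluates $\cT$ on smooth tail functions at points where they are close to $\theta$. To second order, the event defining $\cT\psi(t)$ occurs in two ways: $b+1$ of the $X_i$ exceed $t$, or $b$ of them do and two others have a sum above $t$.

\begin{lemma}\label{expand}
Fix $C_0>0$. Let $u$ be a finite sum of powers with exponents greater than $-1$, and let $\psi$ be a tail function with $\psi=1$ on $[0,s_0)$ and $\psi=\theta+u$ on $[s_0,t]$. Suppose that $\omega\geq t^{-\alpha}$ and
\begin{equation}\label{hyp}
\begin{gathered}
|u(t)|\leq C_0\,\omega,\qquad\int_0^{s_0}s\,|u'(s)|\,ds\leq C_0,\\
|u'(s)|\leq C_0\,\omega\,t^\alpha s^{-1-\alpha}\quad\text{for }s_0\leq s\leq t.
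\end{gathered}
\end{equation}
If $\omega$ and $\epsilon$ are small enough, then
\[\cT\psi(t)-\psi(t)=A\,\cE[u](t)-\theta\epsilon+O(\omega^3+\epsilon\omega+\epsilon^2).\]
All constants depend only on $b$, $C_0$ and the distribution of $\xi$.
\end{lemma}

\begin{proof}
Let $\nu$ be the law of $X$ restricted to $[0,t]$. As $\omega$ is small, $t$ is large and the total mass $q=1-\psi(t)$ of $\nu$ stays in a compact subset of $(0,1)$. By \eqref{hyp} we have $\nu((s,t])\leq C\omega(t/s)^\alpha$ for $s_0\leq s\leq t$. This also holds for $s<s_0$, because $\omega t^\alpha\geq1$. Since $2\alpha<1$, it follows that
\begin{equation}\label{moments}
1\leq\omega^2t,\qquad\int x\,\nu(dx)\leq C\omega t,\qquad\iint(x\wedge y)\,\nu(dx)\,\nu(dy)\leq C\omega^2t.
\end{equation}
Moreover, for $j\geq1$ with $t/(2j)>s_0$,
\begin{equation}\label{density}
\nu\text{ has a density bounded by }Cj^2\omega/t\text{ on }[t/(2j),t].
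\end{equation}
Put
\[S_j(k)=\nu^{\otimes j}(1+x_1+\dots+x_j>kt),\qquad Q=\nu^{\otimes2}(x_1+x_2>t),\]
and $H(x)=\nu\big((\max\{x,t-x\},t]\big)$. By \eqref{density} with $j=1$ we have $H(x)\leq C\omega x/t$ and $Q=2\int H\,d\nu=O(\omega^2)$. We claim that for all $j\geq1$
\begin{equation}\label{Sj}
S_j(1)=\binom j2q^{j-2}\,Q+O(j^8q^j\omega^3),\qquad S_j(2)=O(j^8q^j\omega^3).
\end{equation}
If $t/(2j)\leq s_0$, this is trivial, since then $j^2\omega^3\geq j^2/t^2\geq c$. So we may use \eqref{density}.

On the event defining $S_j(1)$, the largest coordinate exceeds $(t-1)/j\geq t/(2j)$ and is therefore almost everywhere unique. At the cost of a factor $j$, let it be $x_j$. Fix the other coordinates, let $m$ be their maximum ($0$ if $j=1$), and put $\rho=1+x_1+\dots+x_{j-1}-m$. The condition on $x_j$ is
\[x_j>\max\{m,\,t-m-\rho\}.\]
The right hand side is at least $(t-1)/j$ and differs from $\max\{m,t-m\}$ by at most $\rho$. So the admissible $x_j$ have $\nu$-measure
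\[H(m)+O(j^2\omega\rho/t)=\sum_{i<j}H(x_i)+O(j^2\omega\rho/t).\]
Since $\rho\leq1+\sum_{i<l<j}(x_i\wedge x_l)$, the integral of $\rho$ over the fixed coordinates is $O(j^2q^j\omega^2t)$ by \eqref{moments}. This proves the first part of \eqref{Sj}.

For the second part, $S_1(2)=0$. If $j\geq2$, choose the positions of the two largest coordinates, fix the others, and let $\rho$ be $1$ plus their sum. On the event defining $S_j(2)$, both large coordinates exceed $t-\rho$ and $t/(2j)$. So both lie in an interval of $\nu$-measure $O(j^2\omega\rho/t)$. As $\rho\leq jt$ and the integral of $\rho$ is $O(jq^j\omega t)$, the claim follows.

Now decompose according to the number $i$ of variables $X_l$ that exceed $t$. Using $S_0(k)=0$, $S_j(k)\leq S_j(2)$ for $k\geq2$, and \eqref{Sj}, we get
\begin{align*}
\cT\psi(t)&=f_\epsilon(\psi(t))+\sum_{i=0}^b\sum_{j\geq1}\Prob(\xi_\epsilon=i+j)\binom{i+j}{i}\psi(t)^i\,S_j(b+1-i)\\
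&=f_\epsilon(\psi(t))+\frac{\psi(t)^b\,g_\epsilon^{(b+2)}(q)}{2\,b!}\;Q+O(\omega^3).
\end{align*}
The coefficient of $Q$ is $A+O(\omega+\epsilon)$. Taylor's formula and \eqref{A} give
\[f_\epsilon(\psi(t))=\psi(t)-\theta\epsilon-A\sigma\,u(t)^2+O(\omega^3+\epsilon\omega+\epsilon^2).\]
Finally, $Q$ differs from the double integral in \eqref{E} only through pairs with one coordinate in $[0,s_0]$. By \eqref{hyp}, these contribute $O(\omega/t)=O(\omega^3)$ to each of the two.
\end{proof}

\subsection{Crossing the plateau}
\begin{proposition}\label{barriers}
There are $c,C,\epsilon_0>0$ such that for $0\leq\epsilon\leq\epsilon_0$
\begin{enumerate}[(a)]
\item $\phi(t)\leq\theta+Ct^{-\alpha}$ for all $t>0$,
\item $\phi(t)\geq\theta+ct^{-\alpha}$ for $1\leq t\leq c\,\epsilon^{-1/(2\alpha)}$ (for all $t\geq1$ if $\epsilon=0$),
\item $\phi(t)\geq\theta-C(\epsilon^\gamma t)^\beta$ for all $t>0$, if $\epsilon>0$,
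\item $\phi(t)\leq\theta-c\,(\epsilon^\gamma t)^\beta$ for $C\epsilon^{-1/(2\alpha)}\leq t\leq\epsilon^{-\gamma}$, if $\epsilon>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $y=y(t)=t^{-\alpha}$ and $z=z(t)=(t/\tau)^\beta$, where $\tau\geq1$ is chosen below. In each part we specify a function $u$, an interval $[t_1,t_2)$ with $t_1\geq s_0$, and a scale $\omega$. We let $\psi$ equal $1$ on $[0,s_0)$, $\theta+u$ on $[s_0,t_2)$, and $0$ from $t_2$ on. In (c) and (d), $t_2$ is defined by $z(t_2)=z_0$, where $z_0\leq\theta/4$ is a small constant.

Since $y\leq(1-\theta)/4$ on $[s_0,\infty)$, each of the four functions $\psi$ is a tail function. Condition \eqref{hyp} is checked term by term on $[t_1,t_2)$, with a $C_0$ depending only on $\alpha$, $\beta$ and $s_0$. All signs in $\cE[u]$ come from Lemma \ref{signs}.

\smallskip
(a) As $\phi_\epsilon\leq\phi_0$, we may assume $\epsilon=0$. Take
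\[u=y-y^{3/2},\qquad\omega=y,\qquad t_2=\infty.\]
Then $\cE[u]=-2\kappa(-\alpha,-\frac32\alpha)\,y^{5/2}+O(y^3)$. By Lemma \ref{expand}, $\cT\psi\leq\psi$ on $[t_1,\infty)$ for a large constant $t_1$. By Lemma \ref{prop}(a), $\Prob(M=\infty)$ is a fixed point of $f$, so it is at most $\theta<\psi(t_1)$. Hence $\phi(Ks_0)\leq\psi(t_1)$ for some $K\geq1$, which gives $\phi(Kt)\leq\psi(t)$ for $t<t_1$. Lemma \ref{comp}(a) yields $\phi(Kt)\leq\theta+y$ for $t\geq s_0$, and (a) follows.

\smallskip
(b) Let $B=2/(A\sigma)$ and define $t_\epsilon$ by $y(t_\epsilon)^2=2B\epsilon$, with $t_\epsilon=\infty$ if $\epsilon=0$. Take
\[u=y+y^{3/2}-B\epsilon/y,\qquad\omega=y,\qquad t_2=t_\epsilon.\]
For $t<t_\epsilon$ we have $B\epsilon/y\leq y/2$, and
\[\cE[u]\geq c\,y^{5/2}+2\sigma B\epsilon-\sigma(B\epsilon/y)^2\geq c\,y^{5/2}+\sigma B\epsilon.\]
As $A\sigma B=2>\theta$, we get $\cT\psi\geq\psi$ on $[t_1,t_\epsilon)$ for a large constant $t_1$ and small $\epsilon$. Put $K=1/((b+1)t_1)$. Since $M\geq1/(b+1)$, we have $\phi(Kt)=1$ for $t<t_1$. Lemma \ref{comp}(b) gives $\phi(Kt)\geq1\wedge(\theta+y/2)$ for $t<t_\epsilon$. With $K'=8^{-1/\alpha}K$ this implies
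\begin{equation}\label{early}
\phi(K't)\geq1\wedge(\theta+4y)\quad\text{for }t<t_\epsilon,
\end{equation}
and (b) follows.

\smallskip
(c) Choose $\tau$ so that $z(t_\epsilon)=y(t_\epsilon)$, that is, $\tau=(2B\epsilon)^{-\gamma}$. Take
\[u=y+y^{3/2}-z-z^{3/2},\qquad\omega=z,\qquad t_1=t_\epsilon.\]
For $t\geq t_\epsilon$ we have $y\leq z$, and $yz\geq2B\epsilon$ because $\beta>\alpha$. Hence
\[\cE[u]\geq c\,z^{5/2}+2\sigma yz\geq c\,z^{5/2}+4\sigma B\epsilon.\]
So $\cT\psi\geq\psi$ on $[t_1,t_2)$ if $z_0$ and $\epsilon$ are small. For $t<t_1$, \eqref{early} and the choice of $s_0$ give $\phi(K't)\geq\psi(t)$. By Lemma \ref{comp}(b), $\phi(K't)\geq\theta-2z$ as long as $z<z_0$. For larger $t$, (c) is trivial if $C$ is large.

\smallskip
(d) Let $\eta=\delta\sqrt\epsilon$, where $\delta>0$ is a small constant. Define $t_1$ and $\tau$ by $y(t_1)=4\eta$ and $z(t_1)=\eta$. Take
\[u=y-\eta-z+z^{3/2},\qquad\omega=4z.\]
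For $t<t_1$ we have $u\geq y/2$. So by (a) there is a constant $K\geq1$ with $\phi(Kt)\leq\psi(t)$ for $t<t_1$.

On $[t_1,t_2)$ we have $y\leq4\eta\leq4z$ and $z^{3/2}\leq z/2$. Put $C_1=-2\kappa(-\alpha,\beta)>0$. Dropping two negative terms, we find
\begin{align*}
\cE[u]&\leq2\sigma\eta y+C_1yz-2\sigma\eta\,(z-z^{3/2})-c\,z^{5/2}+Cz^3\\
&\leq8\eta^2+z\,(C_1y-\sigma\eta)-c\,z^{5/2}+Cz^3.
\end{align*}
The second term is positive only if $y>\sigma\eta/C_1$. In that case $t/t_1$ is bounded, so $z\leq C\eta$ and the term is at most $C\eta^2$. Thus, with constants that do not depend on $\delta$,
\[\cT\psi(t)-\psi(t)\leq(C\delta^2-\theta)\,\epsilon-c\,z^{5/2}+C\,(z^3+\epsilon z+\epsilon^2).\]
This is negative if $\delta$, $z_0$ and $\epsilon$ are small. By Lemma \ref{comp}(a), $\phi(Kt)\leq\theta-z/2$ whenever $y\leq\eta$ and $z<z_0$. With $\delta$ now fixed, $t_1\asymp\epsilon^{-1/(2\alpha)}$ and $\tau=t_1\eta^{-1/\beta}\asymp\epsilon^{-\gamma}$. This proves (d) for $t$ up to a constant multiple of $\epsilon^{-\gamma}$. The rest follows from the monotonicity of $\phi$, after decreasing $c$.
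\end{proof}

\begin{corollary}\label{scale}
There is $c_0>0$, and for every $\delta>0$ there is $K_\delta<\infty$, such that for all $0<\epsilon\leq1$
\[\phi(c_0\,\epsilon^{-\gamma})\geq\theta/2\qquad\text{and}\qquad\phi(K_\delta\,\epsilon^{-\gamma})\leq\delta.\]
\end{corollary}

\begin{proof}
Since $M\geq1/(b+1)$ and $\phi_\epsilon$ decreases in $\epsilon$, it suffices to treat small $\epsilon$. The first bound is then Proposition \ref{barriers}(c), and part (d) gives $\phi(\epsilon^{-\gamma})\leq\theta-c$.

Let $s\geq1$. If the root has fewer than $k$ children and at most $b$ of them have temperature above $s$, then $M\leq1+\Sigma_b\leq ks$. Hence
\[\phi(ks)\leq f(\phi(s))+\Prob(\xi\geq k).\]
There is $\rho>0$ with $x-f(x)\geq2\rho$ for all $x\in[\delta,\theta-c]$. Choose $k$ with $\Prob(\xi\geq k)\leq\rho$. Starting from $s=\epsilon^{-\gamma}$, each multiplication by $k$ lowers $\phi(s)$ by at least $\rho$, until it is below $\delta$.
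\end{proof}

\begin{theorem}\label{length}
Let $\xi$ be game-critical.
\begin{enumerate}[(a)]
\item $\Prob(L_0=\infty)=\theta$, and $\Prob(t<L_0<\infty)\asymp t^{-\alpha}$ for $t\geq1$.
\item There are $c,C>0$ such that for all sufficiently small $\epsilon>0$
\begin{align*}
\Prob(L_\epsilon>t)-\theta&\asymp t^{-\alpha}&&\text{for }1\leq t\leq c\,\epsilon^{-1/(2\alpha)},\\
\theta-\Prob(L_\epsilon>t)&\asymp(\epsilon^\gamma t)^\beta&&\text{for }C\epsilon^{-1/(2\alpha)}\leq t\leq\epsilon^{-\gamma}.
\end{align*}
\item If $\IE\xi^2<\infty$, then $\IE L_\epsilon\asymp\epsilon^{-\gamma}$ for $0<\epsilon\leq1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem \ref{tree} gives $\phi(t)\leq\Prob(L_\epsilon>t)\leq\phi(t/(b+1))$. So (a) and (b) follow from Proposition \ref{barriers}, and the lower bound in (c) from Corollary \ref{scale}.

For the upper bound, let $M_1,M_2,\dots$ be the temperatures of the children of the root. Then $M\leq1+\Sigma_1\leq1+\sum_{i<j}(M_i\wedge M_j)$. Put $a=\IE\binom\xi2$ and $\delta=1/(2a)$. Truncating at $t$ and taking expectations,
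\[\int_0^t\phi(s)\,ds\leq1+a\int_0^t\phi(s)^2\,ds\leq1+aK_\delta\,\epsilon^{-\gamma}+\frac12\int_0^t\phi(s)\,ds.\]
Letting $t\to\infty$ gives $\IE M\leq2+2aK_\delta\,\epsilon^{-\gamma}$.
\end{proof}

\subsection{A few examples}
\begin{example}[Poisson distribution]\label{poisson}
Let $\xi\sim\mathrm{Poi}(\lc)$, so that $f(x)=\Prob(\mathrm{Poi}(\lc x)\geq b+1)$. By \eqref{lc}, $f(x)\leq x$ for all $x>0$, with tangency at some $\theta\in(0,1)$. The second derivative $f''(x)$ has the sign of $b-\lc x$. As $f(x)-x$ vanishes at $0$ and is strictly convex on $[0,b/\lc]$, there is no tangency in $(0,b/\lc]$. Hence $\theta$ is unique and $f''(\theta)<0$. So $\xi$ is game-critical for every $b$, with $\Lambda=b/(\lc\theta)$. Removing edges with probability $\epsilon$ gives the offspring distribution $\mathrm{Poi}((1-\epsilon)\lc)$.
\end{example}

\begin{example}[Geometric and binomial distribution]
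Let $b=1$. For $\xi\sim\mathrm{Geo}_{\IN_0}(\frac15)$ we have $g(x)=1/(5-4x)$ and $x-f(x)=x\,(1-4x)^2/(1+4x)^2$. For $\xi\sim\mathrm{Bin}(3,\frac89)$ we have $x-f(x)=\frac{16}9x\,(\frac89x-\frac34)^2$. Both are game-critical, in agreement with the critical parameters listed in \cite{V}. Solving \eqref{exponents} numerically gives the following rounded values.
\begin{center}
\begin{tabular}{l||c|c|c|c|c}
\hline
$b=1$&$\theta$&$\Lambda$&$\alpha$&$\beta$&$\gamma$\\ \hline
$\mathrm{Bin}(3,8/9)$&$27/32$&$1/3$&0.437&1.387&1.50\\
$\mathrm{Poi}(3.3509\ldots)$&0.535&0.558&0.378&0.889&1.88\\
$\mathrm{Geo}_{\IN_0}(1/5)$&$1/4$&$2/3$&0.340&0.697&2.19\\ \hline
\end{tabular}
\end{center}
\end{example}

\section{The component game on a random graph}
In this section $\lambda=(1-\epsilon)\lc$ with $0<\epsilon<1$ is fixed while $n\to\infty$, and $\gamma$ is the exponent from Example \ref{poisson}. We put
\[\tau=\epsilon^{-\gamma},\qquad\ell(n)=\frac{\log n}{(b+1)^{\log^*n}},\qquad R=\big\lceil\sqrt{\log n}\,\big\rceil.\]
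Maker may choose the best of $n$ places to play. So we need to know which temperatures occur with probability polynomially small in $n$, and we need to recognize them within $R$ generations.

\subsection{Unusually high temperatures}
Both lemmas below concern the GW-tree with offspring distribution $\mathrm{Poi}(\lambda)$. The first one explains the iterated logarithm. Degrees that grow like a tower towards the root collect of order $\log n$ good subtrees within about $\log^*n$ generations, and Maker pays a factor $b+1$ for each generation.

\begin{lemma}\label{lower}
For $\lambda_0>0$ there is $c>0$, depending only on $b$ and $\lambda_0$, such that for every fixed $\lambda\in[\lambda_0,\lc)$ and all large $n$
\[\Prob\big(\lM_R\geq c\,\tau\ell(n)\big)\geq n^{-1/4}.\]
\end{lemma}

\begin{proof}
Constants may depend on $\lambda_0$ in this proof. By Corollary \ref{scale} there is $r_0=r_0(\lambda)$ with $\Prob(\lM_{r_0}\geq c_0\tau)\geq\theta/4$. For integers $d_1,d_2,\ldots\geq b+1$, put $N_0=1$, $N_j=d_1\cdots d_j$ and
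\[\pi_j=\Prob\big(\lM_{r_0+j}\geq c_0\tau N_j/(b+1)^j\big).\]
If $d\geq b+1$ entries of $x$ are at least $m$, then $F(x)\geq dm/(b+1)$ by \eqref{F}. Hence
\[\pi_j\geq\Prob\big(\mathrm{Poi}(\lambda\pi_{j-1})\geq d_j\big)\geq\e^{-\lambda}\,(\lambda\pi_{j-1}/d_j)^{d_j}.\]
Taking logarithms, dividing by $N_j$ and summing gives
\begin{equation}\label{cost}
\frac{\log(1/\pi_h)}{N_h}\leq\log\frac4\theta+C\sum_{j=1}^h\frac{\log d_j}{N_{j-1}}.
\end{equation}
Choose $d_j=(b+1)\lceil\exp\sqrt{N_{j-1}}\,\rceil$. As $N_j\geq2^j$, the right hand side of \eqref{cost} is bounded uniformly in $h$, and it remains so if $d_h$ is decreased. The numbers $B_j=\frac14\sqrt{N_j}$ satisfy $B_{j+1}\geq\frac14\exp(2B_j)\geq\exp(B_j)$ for $j\geq5$.

Let $\delta\in(0,1)$ and let $h$ be the first index with $N_h\geq\delta\log n$. By the growth of $B_j$, we have $h\leq\log^*n+C$. Decrease $d_h$ to the smallest value that is at least $b+1$ and keeps $N_h\geq\delta\log n$. Then $N_h\leq(b+1)\delta\log n$, so \eqref{cost} gives $\pi_h\geq n^{-1/4}$ for a small constant $\delta$. Finally, $r_0+h\leq R$ for large $n$.
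\end{proof}

\begin{lemma}\label{upper}
There is $C_2$, depending only on $b$, such that for every fixed $\lambda\in(0,\lc)$ and all large $n$
\[\Prob\big(\uM_R\geq C_2\,\tau\ell(n)\big)\leq n^{-2}.\]
\end{lemma}

\begin{proof}
Let $X=C_2\tau\ell(n)$, $Y_r=\uM_r\wedge X$ and $\chi_r(s)=\IE\e^{sY_r}$ for $s>0$. By Lemma \ref{prop}(b), $Y_{r+1}$ is at most $F$ applied to $\mathrm{Poi}(\lambda)$ many independent copies of $Y_r$. We use two of the terms in \eqref{F}. From $F\leq(1+\Sigma_0)/(b+1)$ we get
\begin{equation}\label{boost}
\chi_{r+1}\big((b+1)s\big)\leq\exp\big(s+\lc\,(\chi_r(s)-1)\big).
\end{equation}
Next we use $F\leq1+\Sigma_1$. For numbers $Z_i\geq1$, the product of all but the largest is at most
\[1+\sum_{i<j}(Z_i\wedge Z_j-1)\prod_{l\neq i,j}Z_l.\]
Apply this to the copies of $\e^{sY_r}$ and take expectations. If $\chi_r(s)\leq2$, we obtain for every $t_1>0$
\begin{equation}\label{contract}
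\begin{split}
\chi_{r+1}(s)&\leq\e^s\Big(1+C\int_0^\infty s\,\e^{st}\,\Prob(Y_r>t)^2\,dt\Big)\\
&\leq\e^s\Big(1+C\big(\e^{st_1}-1+\Prob(\uM_r>t_1)\big)\Big).
\end{split}
\end{equation}

Fix $\eta>0$ with $\exp((1+\lc)\eta)\leq2$. Let $t_1=2K_\delta\tau$, with $K_\delta$ from Corollary \ref{scale}. Since $\uM_r\downarrow M$, there is $r_0=r_0(\lambda,\delta)$ with $\Prob(\uM_r>t_1)\leq2\delta$ for $r\geq r_0$. Choose first $\delta$ and then $c_1\in(0,\eta]$, both depending only on $b$, so that the right hand side of \eqref{contract} is at most $1+\eta$ for $r\geq r_0$ and $s\leq c_1/\tau$. For such $r$ and $s$, \eqref{contract} followed by \eqref{boost} shows that
\[\chi_r(s)\leq2\quad\Longrightarrow\quad\chi_{r+2}(2s)\leq2.\]
As $Y_r\leq X$, we have $\chi_{r_0}(2^{-k}c_1/\tau)\leq2$ for some $k=O(\log\log n)$. Hence $\chi_r(c_1/\tau)\leq2$ for $r=r_0+2k$.

From here on we use only \eqref{boost}. Put $s_j=(b+1)^jc_1/\tau$ and $C_3=\lc+b+1$, and let
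\[B_j=2C_3\max\big\{\chi_{r+j}(s_j),\,(b+1)^j\big\}.\]
Then $B_0\leq4C_3$ and $B_{j+1}\leq2C_3\exp(B_j/2)\leq\exp(B_j)$. So $\chi_{r+h}(s_h)\leq n$ for $h=\log^*n-C_4$, where the integer $C_4$ depends only on $b$. Markov's inequality gives
\[\Prob(\uM_{r+h}\geq X)\leq n\,\e^{-s_hX}\leq n^{-2},\]
provided $C_2\geq3(b+1)^{C_4}/c_1$. Since $r+h\leq R$ for large $n$, the claim follows.
\end{proof}

\subsection{From the tree to the graph}
\begin{theorem}\label{gnp}
For $\lambda_0>0$ there are $c,C>0$, depending only on $b$ and $\lambda_0$, such that for every fixed $\lambda\in[\lambda_0,\lc)$, with high probability,
\[c\,(\lc-\lambda)^{-\gamma}\,\ell(n)\leq s_b\big(G(n,\lambda/n)\big)\leq C\,(\lc-\lambda)^{-\gamma}\,\ell(n).\]
\end{theorem}

\begin{proof}
Write $G=G(n,\lambda/n)$. We will use twice that the first $3R$ generations of a Poisson GW-tree with bounded mean have expected size $n^{o(1)}$.

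\smallskip
\emph{Lower bound.} Fix $\lambda'\in[\lambda/2,\lambda)$ with $\lc-\lambda'\leq2(\lc-\lambda)$. Grow $\lceil\sqrt n\,\rceil$ disjoint trees of depth at most $R$ in $G$, one after the other, each from an unused vertex. To find the children of a vertex, expose its edges to exactly $\lceil n\lambda'/\lambda\rceil$ unused vertices. This is possible as long as at most $n^{3/4}$ vertices have been used.

The offspring numbers are independent and within total variation distance $O(1/n)$ of $\mathrm{Poi}(\lambda')$. With high probability, $\lceil\sqrt n\,\rceil$ independent $\mathrm{Poi}(\lambda')$ trees cut at depth $R$ have fewer than $n^{3/4}$ nodes in total. So our trees can be coupled to agree with them with high probability. By Lemma \ref{lower}, applied with $\lambda'$ and $\lambda_0/2$, one of them has temperature at least $c\,\tau\ell(n)$ with high probability. Now use Theorem \ref{graph}(b).

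\smallskip
\emph{Upper bound.} For a vertex $v$, let $T(v)$ be a breadth-first search tree of the ball of radius $3R$ around $v$. There is $X=C\tau\ell(n)$ such that, with high probability, the following hold for all $v$.
\begin{enumerate}[(i)]
\item The ball spans at most one edge that is not in $T(v)$.
\item Let $R\leq r\leq3R$. If the recursion \eqref{rec} on $T(v)$ is started with the value $\infty$ at depth $r$, then all values at depth at most $r-R$ are at most $X$.
\end{enumerate}
If (i) fails, then $G$ has a connected subgraph with $k\leq12R+1$ vertices and $k+1$ edges. The expected number of these is at most $\sum_k\binom nkk^{k+2}(\lambda/n)^{k+1}\leq n^{-1+o(1)}$.

For (ii), let $\lambda''=(\lambda+\lc)/2$. For large $n$, $\mathrm{Bin}(n,\lambda/n)$ is stochastically dominated by $\mathrm{Poi}(\lambda'')$. So $T(v)$ can be realized as a subtree of a $\mathrm{Poi}(\lambda'')$ tree with the same root. By Lemma \ref{upper}, the expected number of nodes $u$ in the first $3R$ generations of that tree with $\uM_R(u)\geq X$ is at most $n^{-2+o(1)}$. Monotonicity and a union bound over $v$ give (ii).

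Assume (i) and (ii), and fix $v$. Attach an extra child of value $\infty$ to each end of the exceptional edge in (i), if there is one. Start the recursion with the value $\infty$ at some depth $r\leq3R$. The neighbours in $G$ of a vertex of depth less than $r$ are its parent (if any), its children in $T(v)$, and possibly the other end of the exceptional edge. So by Lemma \ref{prop}(d) and induction towards the root, the resulting values are upper bounds for $\Theta$.

If no end of an exceptional edge has depth less than $R$, take $r=R$. The extra children play no role, and $\Theta(v)\leq X$.

Otherwise both ends have depth at most $R$, and we take $r=3R$. Without the extra children, all values down to depth $2R$ are at most $X$. By Lemma \ref{prop}(c), the first extra child raises the values of its ancestors by at most $(2b+1)X$ and changes nothing else. So the bound $X$ is replaced by $(2b+2)X$. The second extra child has a different parent, and the same argument gives $\Theta(v)\leq(2b+2)^2X$.

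Theorem \ref{graph}(a) now yields $s_b(G)\leq(2b+2)^3X$.
\end{proof}

\section{Further observations and open problems}
It is instructive to compare Theorem \ref{length} with the regime of \cite{V} in which the players see only the internal and external nodes. There, for $b=1$, the game lasts until a random walk with steps $\xi-2$ leaves $\IN$. At its critical point $\IE\xi=2$, the length has a tail of order $t^{-1/2}$ whenever the variance is positive and finite. Revealing the tree thus changes more than the critical point and the continuity of the transition. It also replaces the universal exponent $\frac12$ by a smaller one that depends on the offspring distribution. It would be interesting to see how one exponent turns into the other when the players see a large but finite number of generations ahead.

The temperature has an exact meaning on large forests. If the game starts with $k$ external nodes carrying independent GW-trees and $\IE M<\infty$, then \eqref{mean} and the law of large numbers show that its length divided by $k$ converges almost surely to $\IE M$. Our estimates are sharp only up to constant factors. Does $\epsilon^\gamma\,\IE M$ converge as $\epsilon\to0$, and does $\epsilon^\gamma L_\epsilon$ converge in distribution?

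In Theorem \ref{gnp} the parameter $\lambda$ is fixed before $n$ tends to infinity. We have not treated sequences $\lambda(n)\to\lc$, for which cycles can no longer be handled one at a time. In particular, our results do not say how close to $\lc$ Maker first obtains a component of linear size.

Finally, both potential arguments use that Maker fixates a single edge per turn. With two or more edges she can pass a node before Breaker has had the chance to remove it. Finding a substitute for the recursion \eqref{rec} in the general $(m,b)$-game is left open.

\begin{thebibliography}{99}
\bibitem{AC} A.~Auffinger and D.~Cable, Pemantle's min-plus binary tree, arXiv:1709.07849 (2017).
\bibitem{BL} M.~Bednarska and T.~\L uczak, Biased positional games and the phase transition, \emph{Random Structures Algorithms} 18 (2001), 141--152.
\bibitem{Co} J.~H.~Conway, \emph{On Numbers and Games}, Academic Press, 1976.
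\bibitem{DFR} A.~N.~Day and V.~Falgas-Ravry, Maker-Breaker percolation games II: Escaping to infinity, \emph{J.\ Combin.\ Theory Ser.\ B} 151 (2021), 482--508.
\bibitem{D} F.~M.~Dekking, Branching processes that grow faster than binary splitting, \emph{Amer.\ Math.\ Monthly} 98 (1991), 728--731.
\bibitem{G} W.~G\"otze, \emph{Complex Dynamics of Glass-Forming Liquids: A Mode-Coupling Theory}, Oxford University Press, 2009.
\bibitem{Ha} O.~Hanner, Mean play of sums of positional games, \emph{Pacific J.\ Math.} 9 (1959), 81--99.
\bibitem{HKMNW} R.~Hod, M.~Krivelevich, T.~M\"uller, A.~Naor and N.~Wormald, Component games on random graphs, arXiv:2012.08821 (2020).
\bibitem{HN} R.~Hod and A.~Naor, Component games on regular graphs, \emph{Combin.\ Probab.\ Comput.} 23 (2014), 75--89.
\bibitem{HM} A.~E.~Holroyd and J.~B.~Martin, Galton-Watson games, \emph{Random Structures Algorithms} 59 (2021), 495--521.
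\bibitem{Mi} J.~Milnor, Sums of positional games, in \emph{Contributions to the Theory of Games II}, Princeton University Press, 1953, 291--301.
\bibitem{MS} A.~Montanari and G.~Semerjian, On the dynamics of the glass transition on Bethe lattices, \emph{J.\ Stat.\ Phys.} 124 (2006), 103--189.
\bibitem{PD} A.~G.~Pakes and F.~M.~Dekking, On family trees and subtrees of simple branching processes, \emph{J.\ Theoret.\ Probab.} 4 (1991), 353--369.
\bibitem{PR} G.~Perrupato and T.~Rizzo, Theory of kinetically-constrained-models dynamics, arXiv:2212.05132 (2022).
\bibitem{PSW} B.~Pittel, J.~Spencer and N.~Wormald, Sudden emergence of a giant $k$-core in a random graph, \emph{J.\ Combin.\ Theory Ser.\ B} 67 (1996), 111--151.
\bibitem{S} G.~Semerjian, On the freezing of variables in random constraint satisfaction problems, \emph{J.\ Stat.\ Phys.} 130 (2008), 251--293.
\bibitem{V} T.~Vilkas, Maker-Breaker on Galton-Watson trees, arXiv:2412.08334 (2024).
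\end{thebibliography}

\end{document}
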